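# Helm: A Dimension Threshold for Drift-Cancelling Synchronization in Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical federated learning (HFL) on non-IID data drifts away from the global optimum. Learning-based synchronization schemes try to reduce this drift by choosing aggregation frequencies separately for every edge and every cloud round. We determine when such choices can cancel it. Consider $M$ edges with random quadratic losses in dimension $d$, an identity global Hessian and a small constant level of Hessian heterogeneity, in the limit of small learning rates. There is a sharp threshold at $d=\frac34M^2$. Below it, a scheme that we call *Helm* reaches the exact optimum in polynomially many cloud rounds. Above it, no scheme improves on common frequencies by more than a constant factor, even with full knowledge of the losses. For every global Hessian within a constant distance of the identity, the critical dimension remains $M^2$ up to logarithmic factors.

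## 1 Introduction

Federated learning trains a shared model on data that stays on devices [1]. HFL places edge servers between the devices and the cloud, so that expensive cloud rounds can be rare [2]. With non-IID data, the edges pull in different directions between cloud rounds, and their average misses the optimum. The usual remedies for this drift change the update rule or extrapolate its output [3], [4].

The *Arena* scheme of Qi et al. [5] takes another route. It keeps SGD and plain averaging, and a reinforcement learning agent selects the aggregation frequencies of each edge in each round. Its authors argue that this freedom reduces drift. Their convergence proof does not cover that claim, because it treats each device gradient as an unbiased estimate of the global gradient. The standard lower bounds [6]–[8] do not cover it either, because they fix one common number of local steps.

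This leaves a basic question: **can the frequencies alone cancel the drift?** One round offers only $O(M)$ parameters against $d$ coordinates of error. A long schedule, however, offers arbitrarily many.

We answer the question for random quadratic losses. Our contributions are as follows.

- We design *Helm*, which reaches the exact optimum in finitely many cloud rounds by making the frequencies oscillate (Theorem 1).
- We give an instance-specific certificate that bounds the error of every scheme from below (Theorem 2).
- We show that the two results meet at $d=\frac34M^2$ (Theorem 3). Above this threshold, the optimal error after $R$ rounds is $\Theta(\delta/(\sqrt M R))$, where $\delta$ is the Hessian heterogeneity. Theorem 4 treats non-identity Hessians.

Section 2 introduces the model, and Section 3 gives the scheme and the certificate. Section 4 evaluates both on random systems. Section 5 discusses related work, and Section 6 concludes.

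## 2 Background and Motivation

### 2.1 Hierarchical Federated Learning

The $M$ edges hold equal amounts of data. Edge $j$ has the loss
$$F_j(w)=\tfrac12w^\top H_jw+g_j^\top w,\qquad H_j=A+B_j,\qquad \sum_jB_j=0,\quad\sum_jg_j=0,$$
with symmetric matrices. Thus the global optimum is at $0\in\mathbb R^d$. Training starts from $w(0)=w_0$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Positive constants $c,C$ may change from line to line.

Let $U=\{u\in\mathbb R^M:\sum_ju_j=0\}$, which has dimension $n=M-1$. For $u\in U$ put
$$Gu=\sum_ju_jg_j,\qquad B(u)=\sum_ju_jB_j .$$
If $\iota_j$ is the projection of the $j$th coordinate vector onto $U$, then $g_j=G\iota_j$, $B_j=B(\iota_j)$ and $|\iota_j|^2=1-1/M$. We also put $A_0=A-I$ and $T_j=A_0+B_j$.

**Assumption 1.** $M\ge4$, $|w_0|=1$ and $\|A_0\|\le0.05$. For all $u\in U$, we have $0.9|u|\le|Gu|\le1.1|u|$ and $\|B(u)\|\le0.05|u|$.

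The devices under an edge share its Hessian, but their linear terms may differ. They run SGD with learning rate $\eta\le\frac12$ and unbiased gradients of variance at most $\sigma^2$. In round $k$, edge $j$ aggregates $\gamma^j_{2,k}$ times, with $\gamma^j_{1,k}$ device steps before each aggregation. The mean of its device models therefore makes $\gamma^j_{1,k}\gamma^j_{2,k}$ SGD steps on $F_j$. The cloud then averages the edge models.

A scheme may choose these integers using the whole instance and all past observations. Let $\mathcal E_\eta(R)$ be the infimum of $(\mathbb E|w(R)|^2)^{1/2}$ over all schemes.

Under gradient noise, high accuracy calls for a small learning rate. We therefore put $t_{j,k}=\eta\gamma^j_{1,k}\gamma^j_{2,k}$ and study the limit
$$w(k+1)=\frac1M\sum_j\phi_j^{t_{j,k}}(w(k)),\tag{1}$$
where $\phi_j^t$ is the gradient flow of $F_j$. Each flow contracts distances by $e^{-0.9t}$ and preserves the ball $|w|\le2$.

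Let $\mathcal E(R)$ be the infimum of $|w(R)|$ in (1) over all $t_{j,k}\ge0$. Let $\mathcal E_=(R)$ be the infimum over *common* schedules, in which $t_{j,k}$ depends only on $k$.

**Lemma 1.** $|\mathcal E_\eta(R)-\mathcal E(R)|\le CR(\eta+\sigma\sqrt\eta)$.

*Proof.* Run (1) with the times that a scheme actually selects. For all $m$, we have $\|(I-\eta H_j)^m-e^{-\eta mH_j}\|\le C\eta$. The noise accumulated in one round has conditional second moment at most $\eta^2\sigma^2\sum_i(1-0.9\eta)^{2i}\le2\eta\sigma^2$. Rounds are nonexpansive, so these errors at most add. Conversely, rounding a schedule to multiples of $\eta$ costs $C\eta$ per round. ∎

**Lemma 2.** (a) If every common round of length $t$ satisfies $|w^+|\le e^{-t/2}|w|+\kappa\min(t,1)^2$, then $\mathcal E_=(R)\le96\kappa/R$. This always holds with $\kappa=C$.

(b) If $x_0\ge\kappa>0$ and $x_{k+1}\ge(1-a_k)x_k+\kappa a_k^2$ with $a_k\in[0,1]$, then $x_k\ge\kappa/(k+1)$.

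*Proof.* (a) A long first round gives $|w(1)|\le2\kappa$. Then take $t=4/k$ and induct, using $e^{-2/k}\le k/(k+2)$. The last claim follows from $\sum_jg_j=0$.

(b) Induct, using $\frac{1-a}{k+1}+a^2\ge\frac1{k+1}-\frac1{4(k+1)^2}\ge\frac1{k+2}$. ∎

### 2.2 How Frequencies Move the Model

Short rounds with $t_j$ proportional to $1+Mu_j$ approximate the control system
$$\dot w=-Aw-B(u)w-Gu,\qquad u(t)\in U,\quad |u(t)|\le\tfrac1{2M}.\tag{2}$$
At the optimum, the control acts directly only in $V=\operatorname{range}G$. Let $P$ and $P^\perp$ project onto $V$ and $V^\perp$.

Fix an orthonormal basis $e_1,\dots,e_n$ of $U$. Second-order effects are described by the linear map $\mathcal L:\mathbb R^{n\times n}\to\mathbb R^d$ and its adjoint:
$$\mathcal L(uv^\top)=B(u)Gv,\qquad u^\top(\mathcal L^*\ell)v=\langle\ell,B(u)Gv\rangle .$$
Let $\mathcal K_a$ be the space of antisymmetric matrices. Let $\mathcal K_+$ be the cone of matrices with positive semidefinite symmetric part.

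An informal count explains the threshold. When $A=I$, a closed loop of frequencies moves the model along $\mathcal LK$ with $K\in\mathcal K_+$. The antisymmetric part of $K$ has about $M^2/2$ free parameters. Positivity leaves half of the other $M^2/2$. The total is $\frac34M^2$.

## 3 Helm Design and Analysis

Assumption 1 holds throughout this section.

### 3.1 Frequency Loops

For $\Omega\in\mathcal K_a$, define
$$y_\Omega(t)=\sum_{a=1}^n\frac{e_a\big(\cos2\pi at-\cos2\pi(n+1)t\big)+\Omega e_a\sin2\pi at}{\sqrt{2\pi a}} .$$
This loop vanishes at $0$ and $1$. Orthogonality of sinusoids gives
$$\int_0^1y_\Omega=0,\qquad\int_0^1\dot y_\Omega y_\Omega^\top=\tfrac12(\Omega-\Omega^\top)=\Omega.\tag{3}$$
For $K=S+\Omega\in\mathcal K_+$ with $S\succeq0$, and an integer $m>n$, define
$$y_K(t)=2\sum_{a=1}^nS^{1/2}e_a\sin2\pi at+m^{-1/2}y_\Omega(mt).$$
The two parts use disjoint frequencies, so
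$$\int_0^1\big(\dot y_K+\tfrac12y_K\big)y_K^\top=K+\frac1{2m}\int_0^1y_\Omega y_\Omega^\top.\tag{4}$$

### 3.2 Workflow and Convergence

*Helm* warms up with common frequencies and then runs one loop.

**Theorem 1.** Let $\mathcal C=\mathcal K_a$, or let $A=I$ and $\mathcal C=\mathcal K_+$. Suppose that every unit vector of $V^\perp$ equals $P^\perp\mathcal LK$ for some $K\in\mathcal C$ with $\|K\|_F\le L$, where $L\ge1$. Then $\mathcal E(R)=0$ for all $R\ge(dL)^C$, with $C$ absolute. The infimum is attained by a schedule whose times within each round differ by a factor of at most 3.

*Proof.* Write poly for any quantity bounded by a fixed power of $dL$.

**Step 1: targets.** Choose an orthonormal basis $f_i$ of $V^\perp$, and preimages $K_i^\pm\in\mathcal C$ of $\pm f_i$ with norms at most $L$. For $p\in\mathbb R^d$ with $|p|\le1$, put
$$K(p)=\sum_i\big(\langle p,f_i\rangle_+K_i^++\langle p,f_i\rangle_-K_i^-\big).$$
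Then $\mathcal LK(p)-Gv(p)=p$ for a unique $v(p)\in U$. Both $K(p)$ and $v(p)$ are continuous and bounded by poly.

**Step 2: steering (2) from zero.** Let $\rho>0$ be small.

If $\mathcal C=\mathcal K_a$, let $\Omega=K(p)$. On $[0,t_*]$, take $u=\dot X$ with
$$X(t)=\rho\,y_\Omega(t/t_*)+\rho^2(t/t_*)v(p).$$
A choice $t_*=\mathrm{poly}\cdot\rho$ ensures $|u|\le1/(2M)$. Since $w=-GX+O(t_*^2)$, substitution into (2) and the identities (3) give
$$w(t_*)=-GX(t_*)+\int_0^{t_*}(A+B(u))GX\,dt+O(t_*^3)=\rho^2p+O(\mathrm{poly}\cdot\rho^3).$$

If $A=I$ and $\mathcal C=\mathcal K_+$, take $t_*=1$ and $u=e^{-t}\dot X$ with
$$X(t)=\rho e^{t/2}y_{K(p)}(t)+\rho^2t\,v(p).$$
The vector $z=e^tw$ solves $\dot z=-B(u)z-G\dot X$. Hence $z=-GX+O(\|u\|_\infty^2)$, and by (4),
$$z(1)=-GX(1)+\mathcal L\int_0^1uX^\top dt+O(\|u\|_\infty^3)=\rho^2p+O\big(\mathrm{poly}\cdot(\rho^2/m+m^{3/2}\rho^3)\big).$$

Choose $m$, and then $1/\rho$, polynomially large. In both cases we obtain $r\ge1/\mathrm{poly}$, a duration $t_*\le1$ and admissible controls continuous in $p$, with $|w(t_*)-rp|\le r/2$.

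**Step 3: cloud rounds.** By Lemma 2(a), $R'$ common rounds bring the model within $C/R'$ of zero. Next divide $[0,t_*]$ into $R'$ intervals of length $h$. For each interval $J$, run one round with
$$t_j=\int_J(1+Mu_j)\,dt\in[h/2,3h/2].$$
This round and the flow of (2) over $J$ both map $w$ to $w-\frac1M\sum_jt_j\nabla F_j(w)+O(h^2)$. Rounds are nonexpansive, so the total discrepancy is $O(1/R')$. For $R'\ge C/r$, the final model $\hat w(p)$ satisfies $|\hat w(p)-rp|\le r$.

**Step 4: exact cancellation.** The continuous map $p\mapsto p-\hat w(p)/r$ sends the unit ball into itself. Brouwer's theorem gives a fixed point, at which $\hat w(p)=0$. ∎

### 3.3 A Barrier for Every Scheme

Define
$$\mathcal G=\{\ell\in V^\perp:\mathcal L^*\ell\text{ is symmetric}\}.$$
This subspace has codimension at most $n(n+1)/2\le M^2/2$. Our certificate is a path in $\mathcal G$. A constant path suffices when $A=I$.

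**Theorem 2.** For every $\Lambda\ge1$ there are $\theta_0,c>0$ with the following property. Let $0<\theta\le\theta_0$ and $q>0$. Let $\|\cdot\|_*\ge|\cdot|$ be a norm. Let $(\ell_s)_{s\ge0}$ be a continuous, piecewise $C^1$ path in $\mathcal G$ that is eventually constant and has $|\ell_s|\le3$. Suppose that, for all $j,s,u,w$:

- **(C1)** $T_j$ has operator norm at most $\theta$ in both norms, and $\|v\|_*\le\Lambda|v|$ for $v\in V\cup\{w_0\}$.
- **(C2)** $\mathcal L^*\ell_s\succeq2qI$ and $\ell_s^\top w_0\ge q/\theta$.
- **(C3)** $|\langle B(u)\ell_s,w\rangle|\le\Lambda q|u|\|w\|_*$ and $|\langle B(u)\dot\ell_s,w\rangle|\le\theta q|u|\|w\|_*$.

Then, for all $R\ge1$,
$$\mathcal E(R)\ge\frac{cq}R-\int_0^\infty e^{-s}|\dot\ell_s+A_0\ell_s|\,ds .$$

*Proof.* Constants here depend on $\Lambda$. We build a concave potential that local training can shrink by at most a factor $e^{-t}$, and that averaging increases.

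**Part 1: the potential.** Define the matrix $Y_s$ by $Y_sGu=B(u)\ell_s$ and $Y_sP^\perp=0$. Since $\ell_s\in\mathcal G$, its bilinear form is symmetric on $V$. By (C2), $x^\top Y_sx\ge q|x|^2$ on $V$. By (C3), $|Y_s^\top w|\le2\Lambda q\|w\|_*$ and $|\dot Y_s^\top w|\le2\theta q\|w\|_*$.

With $x=Pw$ and $z=P^\perp w$, put
$$Q_s(w)=\tfrac12x^\top Y_sx+z^\top Y_sx+q^{-1}|Y_s^\top z|^2+q|z|^2+q\|z\|_*^2 .$$
Since $|z^\top Y_sx|\le\frac q4|x|^2+q^{-1}|Y_s^\top z|^2$, the first four terms form a quadratic form that is at least $\frac q4|w|^2$. Thus $Q_s-\frac q4|\cdot|^2$ is convex.

By (C1), both projections are bounded in $\|\cdot\|_*$, and $\|w\|_*\le\Lambda|x|+\|z\|_*$. Therefore
$$\begin{gathered}cq\|w\|_*^2\le Q_s(w)\le Cq\|w\|_*^2,\qquad|\partial_sQ_s(w)|\le C\theta q\|w\|_*^2,\\ |Q_s(w+v)-Q_s(w)|\le Cq(\|w\|_*+\|v\|_*)\|v\|_* .\end{gathered}\tag{5}$$
By symmetry on $V$, the derivative of $Q_s$ in the direction $g_j$ is exactly $w^\top Y_sg_j=\ell_s^\top B_jw$.

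Let $\zeta(s)=|\dot\ell_s+A_0\ell_s|$ and $J(s)=2\int_0^\infty e^{-t}\zeta(s+t)\,dt$, so that $J'=J-2\zeta$. Define
$$\Phi_s(w)=\ell_s^\top w-Q_s(w)+J(s),\qquad\Psi(w)=\inf_{s\ge0}\Phi_s(w).$$
Then $\Psi+\frac q4|\cdot|^2$ is concave. For small $\theta_0$, we also have $\Psi(w_0)\ge q/\theta-Cq\ge q$.

**Part 2: local training.** Follow the flow $\dot w=-w-T_jw-g_j$ inside $|w|\le2$, while $s$ decreases at unit speed. Use $\ell_s\perp g_j$, the degree-two homogeneity of $Q_s$, and (5). Almost everywhere,
$$\begin{aligned}\tfrac d{dt}\,\ell_s^\top w&\ge-\ell_s^\top w-\ell_s^\top B_jw-2\zeta(s),\\ -\tfrac d{dt}\,Q_s(w)&\ge2Q_s(w)+\ell_s^\top B_jw-C\theta Q_s(w).\end{aligned}$$
The terms $\ell_s^\top B_jw$ cancel. For small $\theta_0$, this gives $\frac d{dt}\Phi_s\ge-\Phi_s+\frac12Q_s$. Integrating and taking the infimum over $s$ yields
$$\Psi(\phi_j^tw)\ge e^{-t}\Psi(w)+\frac q8I_j(t),\qquad I_j(t)=\int_0^te^{t'-t}|\phi_j^{t'}w|^2dt'.$$

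**Part 3: cloud aggregation.** Let $y_j=\phi_j^{t_j}w$ and $a_j=1-e^{-t_j}$. Bars denote averages over $j$. Concavity gives
$$\Psi(\bar y)\ge(1-\bar a)\Psi(w)+\frac q8\,\overline{I_j(t_j)}+\frac q4\,\overline{|y_j-\bar y|^2}.\tag{6}$$
We show that the last two terms sum to at least $cq\bar a^2$.

Suppose $|w|>0.1$. The flow has speed at most 4 and converges to a point of norm at least $0.7$. Hence $|\phi_j^tw|\ge0.05$ both for $t\le1/80$ and for $t\ge3$. It follows that $I_j(t_j)\ge c\min(t_j,1)\ge ca_j$.

Suppose $|w|\le0.1$. Since $\|\int_0^{t_j}e^{-tH_j}dt-a_jI\|\le C\theta a_j$, we have
$$y_j-w=-a_j(g_j+\varepsilon_j),\qquad|\varepsilon_j|\le0.2 .$$
By Assumption 1, the variance of the vectors $a_jg_j$ is at least
$$\big(0.81(1-1/M)-1.21/M\big)\overline{a^2}\ge\tfrac14\overline{a^2}.$$
The triangle inequality for standard deviations gives $\overline{|y_j-\bar y|^2}\ge0.09\,\bar a^2$.

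Now (6) and Lemma 2(b) give $\Psi(w(R))\ge cq/(R+1)$. Finally, $\Psi(w)\le\Phi_0(w)\le3|w|+J(0)$. ∎

## 4 Evaluation on Random Systems

In this section we determine analytically which of the two theorems applies to a typical system.

### 4.1 System Settings and Results

**Assumption 2.** The following are drawn independently:

- $w_0$, uniform on the unit sphere;
- vectors $\tilde g_j\sim N(0,I/d)$;
- symmetric Gaussian (GOE) matrices $\tilde B_j$, with entry variance $\delta^2/d$ off the diagonal and $2\delta^2/d$ on it.

We obtain $g_j$ and $B_j$ by subtracting the averages over $j$. The matrix $A$ is deterministic, with $\|A-I\|\le\delta_0$ and $0<\delta\le\delta_0$.

"With high probability" (w.h.p.) refers to $M\to\infty$ and $d/M\to\infty$.

**Theorem 3.** For every $\epsilon>0$ there are $\delta_0,c,C>0$, depending only on $\epsilon$, such that the following hold w.h.p. when $A=I$.

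(a) For all $R\ge1$,
$$\frac{c\,\delta}{\sqrt M\,R}\le\mathcal E_=(R)\le\frac{C\delta}{\sqrt M\,R}.$$

(b) If $d\le(\frac34-\epsilon)M^2$, then $\mathcal E(R)=0$ for all $R\ge(M/\delta)^C$.

(c) If $d\ge(\frac34+\epsilon)M^2$, then $\mathcal E(R)\ge c\,\delta/(\sqrt M\,R)$ for all $R\ge1$.

**Theorem 4.** With constants as in Theorem 3, the following hold w.h.p. for any $A$ in Assumption 2.

(a) If $d\le(\frac12-\epsilon)M^2$, then $\mathcal E(R)=0$ for all $R\ge(M/\delta)^C$.

(b) If $D$ is an integer with $\log M\le D\le\sqrt d/(200M)$, then for all $R\ge1$,
$$\mathcal E(R)\ge\frac{c\,\delta}{\sqrt{MD}\,R}-2e^{-D}.$$

For fixed $\delta$, part (b) shows that exact cancellation needs a number of rounds superpolynomial in $M$ once $d/(M\log M)^2\to\infty$.

We begin the proofs with a Gaussian representation of $\mathcal L$. The vectors $Ge_a$ and matrices $B(e_a)$ are independent copies of $\tilde g_1$ and $\tilde B_1$. Put $\Sigma=(G^\top G)^{1/2}$. The columns $o_b$ of $G\Sigma^{-1}$ are an orthonormal basis of $V$. Given $G$, the $n^2$ vectors $P^\perp B(e_a)o_b$ are independent $N(0,\delta^2P^\perp/d)$. Thus
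$$P^\perp\mathcal LK=\frac\delta{\sqrt d}\,\Gamma(K\Sigma),\tag{7}$$
where $\Gamma:\mathbb R^{n\times n}\to V^\perp$ is a standard Gaussian map. Standard norm and net bounds [9] give, w.h.p.,
$$\|\Sigma-I\|=o(1),\qquad\|\Gamma\|\le\sqrt d+2n,\qquad\sup_{|u|=1}\|B(u)\|\le C\delta.\tag{8}$$
In particular, Assumption 1 holds for small $\delta_0$.

### 4.2 Common Frequencies

*Proof of Theorem 3(a).* Put $\kappa=\delta/\sqrt M$ and $\psi(t)=\int_0^tse^{-s}ds$. Then $\frac12(1-e^{-t})^2\le\psi(t)\le\min(t,1)^2$. A common round is $w^+=E(t)w+b(t)$, where
$$E(t)=e^{-t}\sum_{m\ge0}\frac{(-t)^m}{m!}\overline{B_j^m},\qquad b(t)=-\sum_{m\ge1}v_m\int_0^te^{-s}\frac{(-s)^m}{m!}ds,\qquad v_m=\overline{B_j^mg_j}.$$
Given the $B_j$, the vector $v_m$ is centered Gaussian with covariance at most $(C\delta)^{2m}I/(Md)$. So w.h.p. $|v_m|\le(C\delta)^m/\sqrt M$ for all $m$, after increasing $C$. Also $v_1=\mathcal L(I)/M$, so (7) gives $|v_1|\ge\kappa/2$ w.h.p. Hence
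$$|b(t)-\psi(t)v_1|\le C\delta\kappa\psi(t),\qquad\kappa/2\le|v_1|\le C\kappa .$$
Lemma 2(a) now gives the upper bound.

For the lower bound, take $\ell=v_1/|v_1|+2w_0/\sqrt M$. There are at most $2^m$ products $X$ of matrices $\overline{B_j^i}$ with total degree $m$. The vector $w_0$ is independent of them and of $v_1$. Since $d/M\to\infty$, a union bound gives, w.h.p.,
$$\ell^\top w_0\ge M^{-1/2},\qquad|\ell^\top Xw_0|\le3(C\delta)^m/\sqrt M\quad\text{for all such }X.$$
Every iterate has the form $w=E(t_k)\cdots E(t_1)w_0+v$ with $|v|\le C\kappa$. Expanding the exponentials and using $\overline{B_j}=0$ gives
$$|\ell^\top(E(t)-e^{-t}I)w|\le CM^{-1/2}e^{-t}(e^{C\delta t}-1-C\delta t)\le C\delta\kappa\psi(t).$$
Therefore $\ell^\top w^+\ge e^{-t}\ell^\top w+\kappa\psi(t)/4$, and Lemma 2(b) applies. ∎

### 4.3 Locating the Threshold

For a compact set $S$ of unit vectors, let $\omega(S)=\mathbb E\max_{x\in S}\langle Z,x\rangle$, with $Z$ standard Gaussian. Gordon's inequality [10], with Gaussian concentration, states that a standard Gaussian matrix $\Gamma$ satisfies
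$$\min_{x\in S_1}\max_{y\in S_2}\langle y,\Gamma x\rangle\ge\omega(S_2)-\omega(S_1)-t\tag{9}$$
with probability at least $1-e^{-t^2/2}$. The width of a cone means the width of its unit vectors.

Write $S_+$ and $S_-$ for the positive and negative parts of $S=(K+K^\top)/2$. For $\beta\ge1$, let $\mathcal K_\beta=\{K:\operatorname{tr}S_+\ge\beta\operatorname{tr}S_-\}$.

**Lemma 3.** The widths satisfy
$$\omega(\mathcal K_a)=\tfrac n{\sqrt2}+O(1),\qquad\omega(\mathcal K_+)=\tfrac{\sqrt3}2n+O(1),\qquad\omega(\mathcal K_\beta)\le\big(\tfrac{\sqrt3}2+\tfrac2\beta\big)n .$$

*Proof.* Split $Z$ into its antisymmetric part $Z_a$ and symmetric part $Z_s$. The first two maxima are $\|Z_a\|_F$ and $\|Z_a+(Z_s)_+\|_F$. Both are 1-Lipschitz, so their variances are at most 1. We have $\mathbb E\|Z_a\|_F^2=n(n-1)/2$, and sign symmetry gives $\mathbb E\|(Z_s)_+\|_F^2=n(n+1)/4$.

For unit $K\in\mathcal K_\beta$, we have $\operatorname{tr}S_-\le\sqrt n/\beta$. Hence $\langle Z,K\rangle\le\|Z_a+(Z_s)_+\|_F+\|Z_s\|\sqrt n/\beta$. Finally, $\mathbb E\|Z_s\|\le2\sqrt n$. ∎

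*Proof of Theorems 3(b) and 4(a).* Take $\mathcal C=\mathcal K_+$ and $\mathcal C=\mathcal K_a$, respectively. Apply (9) to $\Gamma^*$. W.h.p., every unit $\ell\in V^\perp$ has a unit $K\in\mathcal C$ with $\langle\ell,\Gamma K\rangle\ge cn$. By (8), replacing $K$ by $K\Sigma$ changes this by $o(n)$.

By (7), the compact convex set $\{P^\perp\mathcal LK:K\in\mathcal C,\ \|K\|_F\le1\}$ then has support function at least $c\delta$ on the unit sphere of $V^\perp$. It therefore contains the ball of radius $c\delta$. Apply Theorem 1 with $L=C/\delta$. ∎

### 4.4 Constructing the Norm

We will have $q\asymp\delta/\sqrt M$, whereas $|B_j\ell|$ has order $\delta$. So (C3) fails for the Euclidean norm. The next lemma supplies a better norm, and it is what makes $\delta_0$ independent of $M$.

Let $\mathcal F$ be generated by $w_0$, $G$ and the matrices $B(e_a)P$. It determines $\mathcal L$. Put $\theta=\sqrt{\delta_0}$. Put $\tau=C_0\delta_0$, with $C_0\ge8$ large enough that $\|A_0\|+3\sup_{|u|=1}\|B(u)\|\le\tau$ under (8).

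**Lemma 4.** Let $\mathcal S$ be an $\mathcal F$-measurable list of vectors in $V^\perp$, of deterministic length, with norms at most 2. Let $\Lambda\ge1$ and $\nu>0$ satisfy $n|\mathcal S|\le\Lambda^2\nu^2d$. Suppose that w.h.p. every $\ell\in\mathcal S$ satisfies:

1. $\|\mathcal L^*\ell\|\le\Lambda\delta\nu$ and $|\ell^\top w_0|\le\Lambda\nu$;
2. either $|A_0\ell|\le\tau\nu$, or $A_0\ell=\xi\ell'$ with $\ell'\in\mathcal S$ and $|\xi|\le\tau$.

For small $\delta_0$, w.h.p. there is a norm $\|\cdot\|_*\ge|\cdot|$ that satisfies (C1) with constant $C\Lambda$, where $C$ is absolute, and
$$|\langle B(u)\ell,w\rangle|\le\delta\nu|u|\|w\|_*\qquad(\ell\in\mathcal S).\tag{10}$$

*Proof.* Call $W=T_{j_m}\cdots T_{j_1}$ a word of length $m\ge0$. Define
$$\|w\|_*=|w|+\frac1{\delta\nu}\sup\theta^{-m}|\langle B(u)\ell,Ww\rangle|,$$
with the supremum over words, unit $u$ and $\ell\in\mathcal S$. It is finite because $\|T_j\|\le\tau\le\theta$. By construction, (10) holds and $\|T_jw\|_*\le\theta\|w\|_*$. It remains to bound $\|v\|_*$ for unit $v\in V\cup\{w_0\}$.

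**Part 1: removing one row and column.** Fix a nonzero $\ell\in\mathcal S$. Let $P'$ project onto $(V+\mathbb R\ell)^\perp$, and put
$$r(u)=P^\perp B(u)\ell,\qquad\Delta(u)=P^\perp B(u)P^\perp-P'B(u)P'.$$
Expanding $P^\perp=P'+\ell\ell^\top/|\ell|^2$ gives, for $|u|\le1$,
$$|\ell|\,|\Delta(u)y|\le|r(u)^\top y|+C\delta|\ell^\top y|.\tag{11}$$
Let $T_j'=T_j-\Delta(\iota_j)$, so that $\|T_j'\|\le\tau$. Let $W'$ be the corresponding word.

Given $\mathcal F$, the blocks $P^\perp B(e_a)P^\perp$ are independent GOE matrices on $V^\perp$. Thus $r(\cdot)$ is conditionally independent of all the $T_j'$. For unit $u$, the vector $r(u)$ is centered Gaussian with covariance at most $8\delta^2I/d$.

Take nets in $U$ and in $V+\mathbb Rw_0$. For a fixed word, outside probability $e^{-2n(m+1)|\mathcal S|}$,
$$\sup_{u,v}|r(u)^\top W'v|\le C\delta\|W'\|\sqrt{n(m+1)|\mathcal S|/d}.$$
There are $M^m\le e^{nm}$ words of length $m$. So w.h.p., for all words and all $\ell\in\mathcal S$,
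$$|r(u)^\top W'v|\le C\Lambda\delta\nu(2\tau)^m.\tag{12}$$

**Part 2: restoring them.** Let $\chi_m$ be the supremum of $|\ell^\top Wv|$ and $|r(u)^\top Wv|/\delta$ over all $\ell,u,v$ as above and all words of length $m$. We have
$$W-W'=\sum_{i<m}T'_{j_m}\cdots T'_{j_{i+2}}\,\Delta(\iota_{j_{i+1}})\,T_{j_i}\cdots T_{j_1}.$$
Together with (11), (12) and $|r(u)|\le C\delta|\ell|$, this gives
$$|r(u)^\top Wv|/\delta\le C\Lambda\nu(2\tau)^m+C\delta\sum_{i<m}\tau^{m-1-i}\chi_i .$$

Condition 1 gives $|PB(u)\ell|\le2\Lambda\delta\nu$ and $|\ell^\top v|\le\Lambda\nu$. For $m\ge1$, write $T_j\ell=A_0\ell+PB_j\ell+r(\iota_j)$. Condition 2 then gives
$$|\ell^\top Wv|\le2\tau\chi_{m-1}+3\Lambda\nu\tau^m .$$
Hence, for an absolute $C_1\ge1$,
$$\chi_m\le C_1\Lambda\nu(2\tau)^m+C_1\sum_{i<m}\tau^{m-i}\chi_i .$$
For small $\delta_0$ we have $\theta\ge4C_1\tau$, and induction gives $\chi_m\le2C_1\Lambda\nu\theta^m$. Since $B(u)\ell=r(u)+PB(u)\ell$, we conclude that $\|v\|_*\le C\Lambda$. ∎

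### 4.5 Impact of the Model Dimension

*Proof of Theorem 3(c).* Choose $\beta\ge1$ with $\frac{\sqrt3}2+\frac2\beta<\sqrt{\frac34+\epsilon}$. Let $P''$ project onto $(V+\mathbb Rw_0)^\perp$. Apply (9) to $P''\Gamma$, and use Lemma 3, (7) and (8). W.h.p., for some $c_2=c_2(\epsilon)>0$,
$$|P''\mathcal LK|\ge c_2\delta\|K\|_F\qquad(K\in\mathcal K_\beta).\tag{13}$$

Put $\nu=n^{-1/2}$ and $q=c_2\delta\nu/3$. We claim that there is $\ell^0\perp V+\mathbb Rw_0$ with $|\ell^0|\le1$, such that $\mathcal L^*\ell^0$ is symmetric with eigenvalues in $[3q,3\beta q]$.

If not, the image of that unit ball under $\mathcal L^*$ is strictly separated from this compact convex set of matrices. So some $K$ satisfies
$$|P''\mathcal LK|<3q(\operatorname{tr}S_+-\beta\operatorname{tr}S_-).$$
This forces $K\in\mathcal K_\beta$. The right side is at most $3q\sqrt n\|K\|_F=c_2\delta\|K\|_F$, which contradicts (13). We take the solution $\ell^0$ of least norm, which is $\mathcal F$-measurable.

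Let $\Pi$ project onto $\mathcal G$. This subspace is independent of $w_0$ and has dimension at least $d/3$. So $|\Pi w_0|^2\ge\frac14$ w.h.p. Put
$$\ell=\ell^0+\frac q{4\delta}\Pi w_0\in\mathcal G .$$
By (7) and (8), $|P^\perp\mathcal LK|\le4\delta\|K\|_F$. Therefore
$$|\ell|\le2,\qquad2qI\preceq\mathcal L^*\ell\preceq4\beta qI,\qquad\frac q{16\delta}\le\ell^\top w_0\le\frac q{4\delta}.$$

Lemma 4 applies to $\mathcal S=\{\ell\}$, with $\Lambda$ depending only on $\epsilon$. For small $\delta_0(\epsilon)$, the constant path $\ell_s=\ell$ satisfies (C1)–(C3). The integral in Theorem 2 vanishes because $A_0=0$. Hence $\mathcal E(R)\ge cq/R$. ∎

### 4.6 Impact of the Global Hessian

*Proof of Theorem 4(b).*

**Part 1: a spectral window.** Divide $[1-\delta_0,1+\delta_0]$ into $D$ equal intervals. One contains at least $\lceil d/D\rceil$ eigenvalues of $A$. Let $\mathcal W$ be spanned by that many of their eigenvectors.

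Divide all losses by the midpoint of this interval. This rescales time and leaves $\mathcal E$ unchanged. It changes $\delta$ and $G$ by factors $1+O(\delta_0)$, so Assumption 1, (7) and Lemma 4 remain valid. Now $\|A_0\|\le3\delta_0$, and $A_0$ has norm at most $2\delta_0/D$ on $\mathcal W$.

Let $\Pi$ project onto
$$\mathcal W'=\{\ell\in\mathcal W:A_0^a\ell\in\mathcal G\text{ for }0\le a\le D\}.$$
Its dimension is at least $d/D-DM^2\ge d/(2D)$. By (7), it depends only on $G$ and on the restriction of $\Gamma$ to $\mathcal K_a\Sigma$.

The matrix $\Sigma^{-1}$ is orthogonal to $\mathcal K_a\Sigma$. So, given $G$, the vector $b=\Gamma(\Sigma^{-1})/\|\Sigma^{-1}\|_F$ is standard Gaussian in $V^\perp$ and independent of $\mathcal W'$. Writing $P_{\mathcal W}$ for the projection onto $\mathcal W$, we have w.h.p.
$$|\Pi b|\ge0.7\sqrt{d/D},\quad|P_{\mathcal W}b|\le1.5\sqrt{d/D},\quad|\Pi w_0|\ge(3D)^{-1/2},\quad|P_{\mathcal W}w_0|\le2D^{-1/2}.$$

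**Part 2: the certificate.** Put $\nu=(nD)^{-1/2}$, $\xi=8\delta_0/D$ and
$$\ell=\frac{\Pi b}{|\Pi b|}+\nu\frac{\Pi w_0}{|\Pi w_0|^2},\qquad\ell^{(a)}=(A_0/\xi)^a\ell\quad(0\le a\le D).$$
The second summand of $\ell$ has norm at most $\sqrt{3/n}$. Thus $\ell^{(a)}\in\mathcal G\cap\mathcal W$ and $|\ell^{(a)}|\le2\cdot4^{-a}$.

By Chebyshev's inequality, the first summand contributes at most $\nu/4$ in absolute value to every $\langle\ell^{(a)},w_0\rangle$, outside probability $16(D+1)nD/d=o(1)$. Hence
$$\ell^\top w_0\ge\tfrac34\nu,\qquad|\langle\ell^{(a)},w_0\rangle|\le4\nu .$$

The restriction of $\Gamma$ to the orthogonal complement of $\mathcal K_a\Sigma+\mathbb R\Sigma^{-1}$ has not been used. Consequently (7) gives
$$\mathcal L^*\ell^{(a)}=\frac\delta{\sqrt d}\left(\frac{\langle b,\ell^{(a)}\rangle}{\|\Sigma^{-1}\|_F}\,I+|\ell^{(a)}|\,Z^{(a)}\Sigma\right),$$
where each $Z^{(a)}$ is conditionally standard Gaussian in that complement.

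Jensen's inequality gives $\mathbb E\|Z^{(a)}\|\le2\sqrt n$, so w.h.p. $\max_a\|Z^{(a)}\|\le3\sqrt{nD}$. The resulting error has norm at most $7\delta\sqrt{nD/d}\le0.035\,\delta\nu$. Moreover, $\langle b,\ell\rangle\ge0.6\sqrt{d/D}$ and $|\langle b,\ell^{(a)}\rangle|\le3\sqrt{d/D}$. Therefore
$$\mathcal L^*\ell\succeq\tfrac12\delta\nu I,\qquad\|\mathcal L^*\ell^{(a)}\|\le4\delta\nu .$$
Since $D\ge\log M$, we also have $|A_0\ell^{(D)}|\le\xi4^{-D}\le\tau\nu$. So Lemma 4 applies to the list $(\ell^{(a)})$ with $\Lambda=4$.

**Part 3: the path.** Define
$$\ell_s=\sum_{a=0}^D\frac{(-s\xi)^a}{a!}\ell^{(a)}\quad(s\le D),\qquad\ell_s=\ell_D\quad(s>D).$$
Both $\ell_s-\ell$ and $\dot\ell_s$ are combinations of the $\ell^{(a)}$ with total absolute weight at most $9\delta_0$. For small $\delta_0$, conditions (C1)–(C3) therefore hold with $q=\delta\nu/5$ and an absolute $\Lambda$.

For $s<D$, the vector $\dot\ell_s+A_0\ell_s=(-s)^DA_0^{D+1}\ell/D!$ has norm at most $e^{-D}$. For $s>D$, its norm is at most 1. The integral in Theorem 2 is thus at most $2e^{-D}$. ∎

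## 5 Related Works

Drift has been studied extensively in federated optimization. Karimireddy et al. [3] remove it with control variates. Mangold et al. [4] compute the first-order bias of common frequencies, which corresponds to $v_1$ in Section 4.2, and reduce it by extrapolation. Wang et al. [11] show that unequal step counts bias plain averaging. Pasechnyuk-Vilensky and Takáč [12] handle unequal counts with corrected updates and adaptive weights. *Helm* changes neither updates nor weights, and uses the bias of unequal counts as its control.

Woodworth et al. [6], Glasgow et al. [7] and Patel et al. [8] prove lower bounds on constructed instances with a fixed common number of local steps. They cover broader function classes and all learning rates. In its regime, Theorem 3(c) covers typical instances and every edge-specific, time-varying schedule. Theorem 3(b) shows that no such bound holds below the threshold.

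Several of our tools come from geometric control. Steering with sinusoids is developed by Murray and Sastry [13]. Symmetry and positivity of $\mathcal L^*\ell$ are the Goh and generalized Legendre conditions, and the qualitative mechanism of Theorem 1 is second-order openness [14, Ch. 20]. Beauchard and Marbach [15] and Gherdaoui [16] establish quadratic obstructions to small-time local controllability. Theorem 2 is an obstruction of that kind, but it holds for all times and charges for each averaging operation. Rukhovich et al. [17] use Lie brackets of gradients to predict the effect of reordering training data.

Amelunxen et al. [18] relate phase transitions to the statistical dimension of cones. The semidefinite cone has half of its ambient dimension in this sense, a fact that also underlies the threshold for random ellipsoid fitting [19]. The norm in Lemma 4 adapts the construction of Rota and Strang [20]. To our knowledge, a dimension threshold for synchronization schemes has not been identified before.

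## 6 Conclusion

On random quadratic systems with an identity global Hessian, aggregation frequencies can cancel drift exactly up to dimension $(\frac34+o(1))M^2$. Beyond that dimension, the best scheme gains only a constant factor over common frequencies.

The results concern small learning rates and Hessians near the identity. *Helm* uses full knowledge of the losses, so it measures what a learned scheme could attain and is not itself a deployable protocol. For non-identity Hessians, a gap of order $\log^2M$ in the critical dimension remains.

The testbed in [5] has five edges and at least 21,840 parameters. Our theorems do not cover its neural networks. They do suggest that, at such dimensions, adaptive synchronization is useful for balancing time and energy and should not be expected to remove drift.
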